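# Decentralized Learning using Momentum-Only Consensus: A Sharp Commute-Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider decentralized learning in which agents mix their momentum with their neighbors but never average their parameters. Balu et al. mention this variant of their algorithm DMSGD without analyzing it. Its fixed points ignore the network, so it is unclear whether an agent learns anything about data it does not hold. We answer this question for separable classification. The variant maximizes a margin in a graph-dependent norm, governed by one combination $\tau$ of the momentum parameters. Let $\rho$ be the margin of the pooled data, $C$ the largest commute time of the network, and $\kappa=4\rho^2\tau/C$. For linear models on every network, when $\kappa>1$, each agent's loss on the pooled data decays polynomially, with worst-case exponent $(\kappa-1)/(\kappa+1)+O(\rho)$. When $\kappa<1-24\rho^2$, that loss can diverge. For iid data we determine the test error up to constants on vertex-transitive networks. These results hold for every constant step size and batch size.

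## 1. Introduction

In decentralized learning, agents with private datasets train a model by communicating over a graph. Standard methods average parameters between neighbors [2], and several add momentum to this step [1, 3, 4]. In the DMSGD algorithm of Balu et al. [1], the momentum is itself partly averaged. This lets them suggest an unusual variant, which drops parameter averaging and communicates only through the momentum term.

Nothing in this variant pulls two models together. We ask: **can an agent that shares only momentum learn to classify the other agents' data, and how much momentum does that take?**

When many models fit the local data, this is a question about implicit bias. Gradient descent maximizes the Euclidean margin of linear models [5]. On homogeneous networks, gradient descent and SGD approach KKT points of the margin problem [6, 7]. Scalar momentum leaves this bias unchanged for linear models [8] and, assuming directional convergence, for smooth homogeneous networks [9]. With parameter averaging, the pooled logistic loss of a linear model decays as $\tilde O(1/k)$ [10]. To our knowledge, no earlier result covers agents that do not average.

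**Table 1.** Comparison on separable data. Cen.: centralized. Dec.: decentralized. Hom.: homogeneous.

| Method | Setting | Models | Conclusion |
|---|---|---|---|
| SGD [7] | Cen. | Hom. | Euclidean margin |
| Momentum [8, 9] | Cen. | Linear, smooth hom. | Euclidean margin |
| DGD [10] | Dec., averaging | Linear | Pooled loss $\tilde O(1/k)$ |
| **This paper** | **Dec., no averaging** | **Hom.** | **Graph margin set by the momentum** |
| **This paper** | **Dec., no averaging** | **Linear** | **Sharp threshold and loss exponent** |

**Our contributions.** We identify the limit of the variant (Theorem 1). Our main result gives the threshold and the convergence exponent for non-iid data, with bounds that match on every network as $\rho\to0$ (Theorem 2). We also give matching bounds on the test error for iid data (Theorem 3).

The norm that emerges is an explicit regularizer in multi-task learning [11, 12], and it is known that the geometry of a descent method determines which margin it maximizes [13]. Our proof of Theorem 1 adapts the stochastic approximation method of [7]. Effective resistance appears in mistake bounds for graph perceptrons [14], and Theorem 3 involves a relative of the effective number of neighbors of [15].

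## 2. Problem Setup and Preliminaries

**Decentralized learning.** There are $N\ge2$ agents and a symmetric, doubly stochastic, irreducible mixing matrix $\Pi=(\pi_{jl})$. Put $\mathcal L=I-\Pi$. The largest expected round-trip time between two agents, for the random walk $\Pi$, is [16]
$$C=\max_{j,l}\,N(e_j-e_l)^T\mathcal L^+(e_j-e_l).$$

Agent $j$ holds $x^j\in\mathbb R^d$. We write $\mathbf x=[x^1;\dots;x^N]$ and $\bar x=\frac1N\sum_jx^j$. Matrices of size $N\times N$ act blockwise.

Sample $i\in\{1,\dots,n\}$ belongs to agent $o(i)$. Its margin $q_i(w)$ is its $\pm1$ label times the output of the model $w$. The pooled loss is
$$f(w)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-q_i(w)}\big).$$
For stacked vectors, put $q_i(\mathbf x)=q_i(x^{o(i)})$ and $m(\mathbf x)=\min_iq_i(\mathbf x)$. Thus $m$ tests each agent on its own samples, while $f(x^j)$ tests agent $j$ on all samples. The Clarke subdifferential is denoted by $\partial$.

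**Assumption 1.** Each $q_i$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $p\ge1$.

This includes ReLU networks of depth $p$ without biases.

**Assumption 2.** The stacked stochastic gradient is
$$\mathbf g_k=-\sum_i\xi_{k,i}a_{k,i}\mathbf s_{k,i},\qquad a_{k,i}=\big(1+e^{q_i(\mathbf x_k)}\big)^{-1}.$$
Here $\mathbf s_{k,i}\in\partial q_i(\mathbf x_k)$ is determined by the past, and $\xi_{k,i}\in[0,1]$ has a fixed conditional mean $\bar\xi_i>0$.

This includes uniformly sampled mini-batches of any size. Assumptions 1 and 2 hold throughout. The next one is used only where stated.

**Assumption 3 (Margin $\rho$).** We have $p=1$, and there is $w^*$ with $\|w^*\|\le1/\rho$ such that every subgradient $s$ of every $q_i$ satisfies $\|s\|\le1$ and $\langle s,w^*\rangle\ge1$.

For linear models $q_i(w)=\langle\phi_i,w\rangle$, this is the usual margin condition. It also covers leaky ReLU networks with one hidden layer and fixed unit-norm output weights on linearly separable data [17]. There $\rho$ is the data margin times the leak slope.

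## 3. The Algorithm

> **Algorithm 1: Momentum-only DMSGD** (the variant described in [1, Section 3])
>
> **Input:** $\Pi$, $\alpha>0$, $\beta\in[0,1)$, $\omega\in[0,1]$, and any $\mathbf x_0,\mathbf x_1$.
>
> For $k=1,2,\dots$, each agent $j$ performs:
>
> - **Communication step:** send $d^j_k=x^j_k-x^j_{k-1}$ to its neighbors.
> - **Momentum step:** $\delta^j_k=\omega d^j_k+(1-\omega)\sum_l\pi_{jl}d^l_k$.
> - **Local gradient step:** $x^j_{k+1}=x^j_k-\alpha g^j_k+\beta\delta^j_k$.

With $\tilde\Pi=\omega I+(1-\omega)\Pi$, the vector form is $\mathbf d_{k+1}=\beta\tilde\Pi\mathbf d_k-\alpha\mathbf g_k$. Define
$$\tau=\frac{\beta(1-\omega)}{1-\beta},\qquad P=N(I+\tau\mathcal L)^{-1},\qquad \eta=\frac{\alpha}{N(1-\beta)}.$$
As in [1], let $\mathbf z_k=\mathbf x_k+\beta\tilde\Pi(I-\beta\tilde\Pi)^{-1}\mathbf d_k$. Since $I-\beta\tilde\Pi=(1-\beta)(I+\tau\mathcal L)$,
$$\mathbf z_{k+1}=\mathbf z_k-\eta P\mathbf g_k,\qquad \|\mathbf z_k-\mathbf x_k\|\le\frac{\|\mathbf d_k\|}{1-\beta},\qquad \|\mathbf d_{k+1}\|\le\beta\|\mathbf d_k\|+\alpha\|\mathbf g_k\|.\tag{1}$$
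The norm associated with this preconditioner is
$$|\mathbf x|^2=\mathbf x^TP^{-1}\mathbf x=\frac1N\sum_j\|x^j\|^2+\frac{\tau}{2N}\sum_{j,l}\pi_{jl}\|x^j-x^l\|^2 .$$
It leads to the graph margin problem
$$\min\ \tfrac12|\mathbf x|^2\quad\text{s.t.}\quad m(\mathbf x)\ge1.\tag{2}$$

**Definition 1.** A feasible $\mathbf x$ is a *KKT point* of (2) if
$$x^j=\sum_iP_{j,o(i)}\lambda_is_i\quad\text{for all }j,\tag{3}$$
where $s_i\in\partial q_i(x^{o(i)})$, $\lambda_i\ge0$, and $\lambda_i=0$ whenever $q_i(\mathbf x)>1$.

The columns of $P$ sum to $N$, and Euler's identity $\langle s,w\rangle=pq_i(w)$ holds for $s\in\partial q_i(w)$ [6]. Hence every KKT point satisfies
$$\bar x=\sum_i\lambda_is_i,\qquad |\mathbf x|^2=p\sum_i\lambda_i.\tag{4}$$

## 4. Convergence Analysis

**Consensus.** We first bound the disagreement at KKT points. Consider the walk $\Pi$ started at $j$ and stopped before each step with probability $1/(1+\tau)$. Its mean length is $\tau$. Let $h_{jl}$ be the probability that it visits $l$.

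**Lemma 1.** We have $h_{jl}=P_{jl}/P_{ll}$, and this is nondecreasing in $\tau$. For $\tau>0$:

(a) $\dfrac{N\mathcal L^+}{\tau+C/4}\preceq P-\mathbf 1\mathbf 1^T\preceq\dfrac{N\mathcal L^+}{\tau}$. Also $P_{jl}\le1+C/\tau$ and $h_{jl}\ge e^{-C/\tau}$.

(b) For $j\ne l$, let $R=(e_j-e_l)^TP(e_j-e_l)$. Then $R\le C/\tau$, and the entries of $\psi=P(e_j-e_l)$ lie in an interval of length $R$ containing $0$. Every $\mathbf x$ satisfies $\|x^j-x^l\|^2\le R(|\mathbf x|^2-\|\bar x\|^2)$.

The proof is in the supplementary materials.

**Proposition 1 (Consensus).** Let $\mathbf x$ be a KKT point of (2).

(a) Under Assumption 3, suppose $\kappa=4\rho^2\tau/C\ge1$, and put $b=\frac{\kappa-1}{\kappa+1+3\rho}$. Then $\|x^j-x^l\|\le1-b$ and $q_i(x^j)\ge b$ for all $i,j,l$.

(b) For any $p$, let $\mathbf u=\mathbf x/|\mathbf x|$ and $\mu=m(\mathbf u)$. Suppose $\tau\ge C$ and each $q_i$ is $L$-Lipschitz on the ball of radius 2. Then $\|u^j-u^l\|\le CL/(p\mu\tau)$. Every agent therefore classifies every sample correctly if $\tau>CL^2/(p\mu^2)$.

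***Proof.*** (a) Put $\Lambda=\sum_i\lambda_i=|\mathbf x|^2$. Fix $j\neq l$ and write $x^j-x^l=Dy$ with $D\ge0$ and $\|y\|=1$. Let $\psi_0$ be the midpoint of the interval in Lemma 1(b), so $|\psi_0|\le R/2$. By (3), (4) and Assumption 3,
$$D=\sum_i\psi_{o(i)}\lambda_i\langle s_i,y\rangle\le\psi_0\langle\bar x,y\rangle+\frac{R\Lambda}2,\qquad\langle\bar x,w^*\rangle\ge\Lambda .$$
The vector $w=\frac{1+b}2w^*+\frac{b\psi_0}Ry$ therefore satisfies $2\langle\bar x,w\rangle\ge\Lambda+2bD/R$. Lemma 1(b) also gives
$$\Lambda\ge\|\bar x\|^2+\frac{D^2}R\ge2\langle\bar x,w\rangle-\|w\|^2+\frac{D^2}R .$$
Combining the two inequalities cancels $\Lambda$:
$$D^2+2bD\le R\|w\|^2\le\frac C\tau\Big(\frac{1+b}{2\rho}+\frac b2\Big)^2=\frac{(1+b+b\rho)^2}{\kappa}.$$
Assumption 3 forces $\rho\le1$, so the last numerator is at most $(1+b)(1+b+3b\rho)=\kappa(1-b^2)$. Thus $(D+b)^2\le1$. Finally, $q_i$ is 1-Lipschitz and $q_i(x^{o(i)})\ge1$, so $q_i(x^j)\ge b$.

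(b) Cauchy–Schwarz gives $\|u^j\|^2\le P_{jj}\le2$, so $\|s_i\|\le L|\mathbf x|^{p-1}$. By (3), (4) and Lemma 1(b), $\|x^j-x^l\|\le CL|\mathbf x|^{p+1}/(p\tau)$. Some constraint is active, so $\mu=|\mathbf x|^{-p}$. Divide by $|\mathbf x|$. ∎

**Homogeneous networks.** We next show that Algorithm 1 approaches these KKT points.

**Definition 2.** A run *separates* if, along some subsequence, $\|\mathbf x_k\|\to\infty$, $\|\mathbf d_k\|/\|\mathbf x_k\|\to0$, and $m(\mathbf x_k)/\|\mathbf x_k\|^p$ stays above a positive constant.

**Theorem 1.** For almost every run that separates, $m(\mathbf x_k)/\ln k\to1$, the sequence $\mathbf x_k/(\ln k)^{1/p}$ is bounded, and all its limit points are KKT points of (2). Under Assumption 3, almost every run separates.

The proof is in the supplementary materials. For linear models, (2) is strictly convex, so $\mathbf x_k/\ln k$ converges to its unique solution $\mathbf x_*$. This limit depends on the momentum, through $\tau$, but not on the step size, batch size or initialization.

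**Remark 1.** For $p\ge2$ we assume separation, in the spirit of [6, 7, 9]. The dependence on the attained margin $\mu$ in Proposition 1(b) is also needed. Give agent $l$ the single sample $q_l(a,w)=aw_l$, where $(a,w)\in\mathbb R\times\mathbb R^N$. The feasible set of (2) splits into disjoint closed pieces according to the signs of $a^1,\dots,a^N$, and each piece contains a local minimizer. Minimizing over $w$ gives $w^j_l=h_{jl}/a^l$. Agents with opposite signs then misclassify each other's samples for every $\tau>0$.

**Non-iid data.** By Theorem 1, the total loss of the agents on their own samples is $k^{-1+o(1)}$. Our main result describes their loss on the pooled samples.

**Theorem 2.** Fix any $\Pi,\alpha,\beta,\omega$, and let $\kappa=4\rho^2\tau/C$.

(a) Under Assumption 3 with $\kappa>1$, for every division of the samples among the agents, almost surely
$$\max_jf(x^j_k)\le k^{-\frac{\kappa-1}{\kappa+1+3\rho}+o(1)}.$$

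(b) For every $\rho\le1/2$, there is a linear problem in $\mathbb R^3$ that satisfies Assumption 3, has one sample per agent, and has the following behavior almost surely. If $\kappa\ge1-24\rho^2$, then
$$\max_jf(x^j_k)\ge k^{-\frac{\kappa-1+24\rho^2}{\kappa+1+20\rho^2}-o(1)}.$$
If $\kappa<1-24\rho^2$, then some agent eventually misclassifies a fixed sample forever, and $\max_jf(x^j_k)=\Omega(\ln k)$.

***Proof.*** Theorem 1 and Proposition 1(a) give $q_i(x^j_k)\ge(b-o(1))\ln k$ for all $i,j$. This proves (a). The construction for (b) is in the supplementary materials. ∎

The critical value of $\tau$ thus lies between $C/(4\rho^2)-6C$ and $C/(4\rho^2)$. For $\kappa>1$ the worst-case exponent is $\frac{\kappa-1}{\kappa+1}+O(\rho)$, with an absolute constant in the error term. At this precision, the topology matters only through $C$.

**Iid data.** Consider a linear model whose signed samples $\phi_i$ are drawn independently from a distribution with $\|\phi\|\le1$ and $\langle\phi,w^*\rangle\ge1$, where $\|w^*\|\le1/\rho$. Each sample goes to an independent, uniformly random agent. Put $\bar n=n/N$ and
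$$\mathrm{err}_l=\Pr[\langle\phi,x_*^l\rangle\le0],$$
where the probability is over the training set and a fresh sample $\phi$. Let $\nu=\max_j\sum_lh_{jl}$, the largest expected number of distinct agents visited by the stopped walk.

**Theorem 3.** The following hold on every network.

(a) For every such distribution and every $j$, $\ \sum_lh_{jl}\,\mathrm{err}_l\le2/(\bar n\rho^2)$.

(b) If $\rho^2\le1/7$ and $\bar n\ge2\ln(4N)$, there is such a distribution for which every agent has
$$\mathrm{err}_l\ge\min\Big\{\frac16,\ \frac1{336\,\nu\bar n\rho^2}\Big\}.$$

The proof is in the supplementary materials. If $\Pi$ is vertex-transitive, all agents have the same error. In the range of (b), its worst-case value is then $\Theta(\min\{1,1/(\nu\bar n\rho^2)\})$, the rate for $\nu$ agents pooling their data. On any network, $\tau\ge C$ gives $h_{jl}\ge1/e$ and a mean error of at most $2e/(n\rho^2)$. This requirement on $\tau$ does not involve the margin.

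## 5. Results for Specific Topologies

We evaluate the formulas on the three types of topology considered in [1], for even $N\geq4$. For vertex-transitive $\Pi$, Lemma 1 gives $\nu=N/\operatorname{tr}(I+\tau\mathcal L)^{-1}$.

| Topology | $C$ | Non-iid threshold for $\tau$ as $\rho\to0$ | $\nu$ |
|---|---|---|---|
| Fully connected, weights $1/N$ | $2N$ | $N/(2\rho^2)$ | $N(1+\tau)/(N+\tau)$ |
| Balanced complete bipartite, edge weights $1/N$ | $4N$ | $N/\rho^2$ | $\Theta(\min\{N,1+\tau\})$ |
| Ring, weights $1/3$ | $3N^2/4$ | $3N^2/(16\rho^2)$ | $\Theta(\min\{N,\sqrt{1+\tau}\})$ |

For example, take ten fully connected agents with $\rho=0.1$, $\omega=0.5$ and $\beta=0.99$. Then $\nu\approx8.5$, so iid data are almost fully pooled. However, $\kappa\approx0.1$, so the pooled loss can diverge on non-iid data. Preventing this requires $\beta$ of about $0.999$.

## 6. Conclusions and Future Work

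Sharing momentum alone can teach every agent to classify the whole dataset. For arbitrary splits this requires $\beta(1-\omega)/(1-\beta)$ to exceed approximately $C/(4\rho^2)$. For iid data, the value $C$ already gives the pooled test error rate. For this variant, these results describe the interaction between $\omega$ and the data distribution, a topic that [1] leaves open for DMSGD. Our rates are asymptotic in $k$. Finite-time bounds, and conditions under which deep networks avoid the local minimizers of Remark 1, remain open.

## Supplementary Materials

### S.1 Proof for Lemma 1

With $\theta=\tau/(1+\tau)$, we have $P=N(1-\theta)\sum_{t\ge0}\theta^t\Pi^t$. Let $T_l$ be the hitting time of $l$ for the unstopped walk. The strong Markov property gives $P_{jl}/P_{ll}=\mathbb E_j\theta^{T_l}=h_{jl}$, which is nondecreasing in $\tau$. Jensen's inequality gives $h_{jl}\ge\theta^C\ge e^{-C/\tau}$.

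(a) Let $y$ be a unit eigenvector of $\mathcal L$ with eigenvalue $\gamma>0$. Its entries have variance $1/N$, so
$$\frac1N\le\frac14\max_{j,l}(y_j-y_l)^2\le\frac{C}{4N}\,y^T\mathcal Ly=\frac{C\gamma}{4N}.$$
Thus $1/\gamma\le C/4$. The corresponding eigenvalue of $P-\mathbf 1\mathbf 1^T$ is $N/(\gamma(\tau+1/\gamma))$, which proves the matrix bounds.

The vector $e_l-\mathbf 1/N$ is an average of the vectors $e_l-e_j$, so convexity gives $N\mathcal L^+_{ll}\le C$. Hence $P_{jl}\le P_{ll}\le1+C/\tau$.

(b) Part (a) gives $R\le C/\tau$. The vector $\psi$ is nonzero and has mean zero. At any index where it is largest, $(I+\tau\mathcal L)\psi=N(e_j-e_l)$ is therefore positive, so that index is $j$. Likewise $\psi$ is smallest at $l$, and $\psi_j-\psi_l=R$. The last claim is Cauchy–Schwarz applied to $\mathbf x-\mathbf 1\otimes\bar x$, whose squared norm is $|\mathbf x|^2-\|\bar x\|^2$. ∎

### S.2 Proof for Theorem 1

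On the sphere $S=\{|\mathbf u|=1\}$, define
$$\mathcal D(\mathbf u)=\operatorname{conv}\bigcup_{i:\,q_i(\mathbf u)=m(\mathbf u)}\partial q_i(\mathbf u),\qquad T_{\mathbf u}\mathbf v=P\mathbf v-\langle\mathbf u,\mathbf v\rangle\mathbf u,\qquad \mathcal V(\mathbf u)=T_{\mathbf u}\mathcal D(\mathbf u).$$
The map $\mathcal V$ is bounded and semialgebraic, with closed graph and convex values. Call $\mathbf u$ *critical* if $0\in\mathcal V(\mathbf u)$.

An *$\varepsilon$-chain* is a finite or infinite sequence in $S$ with $\mathbf u_{k+1}=\mathbf u_k+\gamma_k\mathbf w_k+\boldsymbol\zeta_k$, where:

- $0<\gamma_k\le\varepsilon$;
- $(\mathbf u_k,\mathbf w_k)$ is within $\varepsilon$ of the graph of $\mathcal V$;
- every sum of consecutive $\boldsymbol\zeta_k$ has norm at most $\varepsilon$.

**Lemma 2.** (a) For every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-chain has $m(\mathbf u_{k'})\ge m(\mathbf u_k)-\delta$ for all $k'\ge k$.

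(b) Suppose $\sum\gamma_k=\infty$ and, for every $\varepsilon$, some tail of the sequence is an $\varepsilon$-chain. Then $m(\mathbf u_k)$ converges and every limit point is critical.

***Proof.*** We use the chain rule of [18, Theorem 5.8]: if $q$ is locally Lipschitz and semialgebraic and $U$ is an absolutely continuous curve, then for almost every $t$, $(q\circ U)'=\langle\mathbf s,\dot U\rangle$ for all $\mathbf s\in\partial q(U)$.

Wherever the derivatives exist, $m\circ U$ has the same derivative as each $q_i\circ U$ attaining the minimum. So, almost everywhere,
$$(m\circ U)'=\langle\mathbf v,\dot U\rangle\quad\text{for all }\mathbf v\in\mathcal D(U).\tag{5}$$
Since $\langle\mathbf v,T_{\mathbf u}\mathbf v\rangle=|T_{\mathbf u}\mathbf v|^2$, solutions of $\dot U\in\mathcal V(U)$ satisfy $(m\circ U)'=|\dot U|^2$. A solution on which $m$ never exceeds its initial value is therefore a constant critical point.

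The critical set is semialgebraic, so it has finitely many components, each connected by absolutely continuous paths. At each point of such a path, some $\mathbf v\in\mathcal D(U)$ is a multiple of $P^{-1}U$, and $U^TP^{-1}\dot U=0$ almost everywhere. By (5), $m$ is constant on each component. Hence there are finitely many critical values.

Given a chain, start at its first point and move with velocity $\mathbf w_k$ for time $\gamma_k$, for each $k$ in turn. These paths are uniformly Lipschitz, and the $k$-th piece stays within $O(\varepsilon)$ of $\mathbf u_k$. Take chains with $\varepsilon\to0$ and durations at least $t_0>0$. A subsequence of their paths converges uniformly on $[0,t_0]$, with derivatives converging weakly in $L^2$. By Mazur's lemma, the closed graph and the convex values, the limit solves $\dot U\in\mathcal V(U)$.

(a) Suppose chains with $\varepsilon\to0$ each contain a drop larger than $\delta$. Pass to a subsequence in which the level at the start of the drop tends to some $M$. Choose a noncritical value $c\in(M-\delta/2,M)$, and restart each chain at the last index of the drop with $m\ge c$.

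Single steps are $O(\varepsilon)$, so the new initial levels tend to $c$. A drop of at least $\delta/3$ remains, so the durations are bounded below. A limiting solution starts at level $c$ and never exceeds it. Thus $c$ is a critical value, a contradiction.

(b) Part (a) gives $\liminf m(\mathbf u_k)\ge\limsup m(\mathbf u_k)$. Tails starting near a limit point yield a solution from that point on which $m$ is constant, so the point is critical. ∎

We now prove the theorem. Put $r_k=|\mathbf z_k|$, $\mathbf u_k=\mathbf z_k/r_k$, $\Delta_k=\|\mathbf d_k\|/r_k$ and $A_k=\sum_i\bar\xi_ia_{k,i}$. Write $\mathbb E_k$ for expectation given the past.

**Step 1: the margin stays positive.** Fix $\mu_0>0$ and $0<\delta\le\mu_0/2$, and let $\varepsilon$ be small. Implied constants do not depend on $\varepsilon$ or $k$. Let $k_0$ be the first time that
$$r_k\ge\varepsilon^{-4},\qquad\Delta_k\le\varepsilon,\qquad m(\mathbf u_k)\ge\mu_0,$$
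and condition on the past at a finite $k_0$. Let $k_1$ be the first later time at which one of the first two conditions fails or $m(\mathbf u_k)<\mu_0-\delta$.

Consider $k_0\le k<k_1$. By (1), $\mathbf x_k/r_k=\mathbf u_k+O(\Delta_k)$, so $m(\mathbf x_k)\ge\mu_0r_k^p/3$. The vectors $\hat{\mathbf s}_{k,i}=r_k^{1-p}\mathbf s_{k,i}\in\partial q_i(\mathbf x_k/r_k)$ are bounded. Euler's identity gives $\langle\mathbf u_k,\hat{\mathbf s}_{k,i}\rangle\ge\mu_0/4$. Define
$$\gamma_k=\eta r_k^{p-2}A_k,\qquad\mathbf y_k=\frac1{A_k}\sum_i\xi_{k,i}a_{k,i}\hat{\mathbf s}_{k,i},\qquad\mathbf v_k=\mathbb E_k\mathbf y_k .$$
Then $\mathbf y_k$ is bounded and $\mathbf v_k$ is a convex combination of the $\hat{\mathbf s}_{k,i}$. Also $\gamma_k\le1/r_k$, because $A_k\le ne^{-\mu_0r_k^p/3}$. Equation (1) reads $\mathbf z_{k+1}=r_k(\mathbf u_k+\gamma_kP\mathbf y_k)$, so
$$\frac{r_{k+1}^2}{r_k^2}=1+2\gamma_k\langle\mathbf u_k,\mathbf y_k\rangle+\gamma_k^2\mathbf y_k^TP\mathbf y_k,\qquad\mathbf u_{k+1}=\mathbf u_k+\gamma_kT_{\mathbf u_k}\mathbf y_k+O(\gamma_k^2).\tag{6}$$
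Thus $r_{k+1}\ge r_k$ and $\Delta_{k+1}\le\beta\Delta_k+O(\gamma_k)\le\varepsilon$. Only the margin condition can fail at $k_1$.

By (6),
$$\mathbb E_k\frac1{r_{k+1}}\le\frac{1-\mu_0\gamma_k/5}{r_k}\le\frac1{r_k}-\frac{\mu_0\gamma_k^2}5,$$
so $\mathbb E\sum_{k_0\le k<k_1}\gamma_k^2=O(\varepsilon^4)$.

Set $\mathbf w_k=T_{\mathbf u_k}\mathbf v_k$. The error $\boldsymbol\zeta_k$ is a martingale difference of size $O(\gamma_k)$ plus a term $O(\gamma_k^2)$. Its series, stopped at $k_1$, converges almost surely. By Doob's and Markov's inequalities, all its consecutive sums have norm at most $\varepsilon$ with probability $1-O(\varepsilon^2)$.

The distance from $(\mathbf u_k,\mathbf w_k)$ to the graph of $\mathcal V$ tends to zero uniformly as $1/r_k+\Delta_k\to0$. To see this, take any sequence of such states and, by compactness, assume $\mathbf u_k\to\mathbf u$. Since $\frac12e^{-q_i(\mathbf x_k)}\le a_{k,i}\le e^{-q_i(\mathbf x_k)}$, the weight in $\mathbf v_k$ of any sample with $q_i(\mathbf u)>m(\mathbf u)$ vanishes. Each $\partial q_i$ has closed graph, so all limit points of $\mathbf v_k$ lie in $\mathcal D(\mathbf u)$.

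For small $\varepsilon$, Lemma 2(a) therefore applies to $\mathbf u_{k_0},\dots,\mathbf u_{k_1}$. It shows that $k_1=\infty$ with conditional probability at least $1-\delta$.

**Step 2: limit points.** Suppose $k_1=\infty$, so that $\sum\gamma_k^2<\infty$ almost surely. If $r_k$ were bounded, $\gamma_k$ would be bounded below. Hence $r_k\to\infty$, and also $\Delta_k\to0$. Since $\ln(r_{k+1}/r_k)=O(\gamma_k)$, we have $\sum\gamma_k=\infty$.

By Lemma 2(b), $m(\mathbf u_k)\to\mu>0$, and each limit point satisfies $P\mathbf v=\langle\mathbf u,\mathbf v\rangle\mathbf u=p\mu\mathbf u$ for some $\mathbf v\in\mathcal D(\mathbf u)$. By homogeneity, $\mu^{-1/p}\mathbf u$ is a KKT point.

**Step 3: growth.** We have $m(\mathbf x_k)=(\mu+o(1))r_k^p$. Let $i_k$ be the first sample attaining $m(\mathbf x_k)$. By (6),
$$\xi_{k,i_k}e^{-(\mu+o(1))r_k^p}\le r_{k+1}^p-r_k^p\le e^{-(\mu+o(1))r_k^p}.$$
For $0<\mu'<\mu$, the increments of $e^{\mu'r_k^p}$ thus tend to zero. For $\mu'>\mu$, they are eventually at least $\xi_{k,i_k}$, whose partial sums grow linearly by the martingale strong law. Hence $\mu r_k^p/\ln k\to1$ and
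$$\mathbf x_k/(\ln k)^{1/p}=\mu^{-1/p}\mathbf u_k+o(1).$$

Let $E_{\mu_0}$ be the event that some subsequence has $r_k\to\infty$, $\Delta_k\to0$ and $m(\mathbf u_k)\ge\mu_0$. On this event $k_0<\infty$ for every $\varepsilon$. The probability that it occurs and the conclusion fails is at most $\delta$ for every $\delta$, and so is zero. By (1), every separating run lies in $E_{\mu_0}$ for some rational $\mu_0>0$. This proves the first assertion.

**Step 4: separation under Assumption 3.** We use a perceptron argument. Put $W_k=\sum_i\xi_{k,i}a_{k,i}$ and $S_K=\sum_{k<K}W_k$. Since $\|\mathbf g_k\|\le W_k\le n$, both $\mathbf d_k$ and $\mathbf z_k-\mathbf x_k$ are bounded. By (1) and Euler's identity,
$$(\mathbf 1\otimes w^*)^TP^{-1}(\mathbf z_{k+1}-\mathbf z_k)\ge\eta W_k,$$
$$|\mathbf z_{k+1}|^2-|\mathbf z_k|^2=2\eta\sum_i\xi_{k,i}a_{k,i}q_i(\mathbf x_k)+O(W_k).$$
The first relation gives $S_K=O(1+|\mathbf z_K|)$. For all real $t$, $(t-\ln K)/(1+e^t)\le1/K$, so the second gives $|\mathbf z_K|^2=O(1+S_K\ln K)$ for $K\ge2$. Thus $S_K$ and $\|\mathbf x_K\|$ are $O(\ln K)$, with deterministic constants.

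Summing over dyadic blocks bounds $\sum_kk^{-1/2}W_k$ by a constant. Since $\mathbb E_kW_k=A_k$, we get $\sum_kk^{-1/2}A_k<\infty$ almost surely. Hence $A_k\le k^{-1/2}$ infinitely often. At those times $m(\mathbf x_k)\ge\frac12\ln k-O(1)$, so the run separates. ∎

### S.3 Proof for Theorem 2(b)

Label a pair of agents attaining $C$ as 1 and 2, with $P_{11}\le P_{22}$. Put $r=\rho/\sqrt{1-\rho^2}$ and $c=1-2r^2\in(0,1)$. Give these agents the signed samples
$$\phi_1=(r,\sqrt{1-r^2},0),\qquad\phi_2=(r,-\sqrt{1-r^2},0),$$
and give every other agent $(0,0,1)$. Assumption 3 holds with $w^*=(1/r,0,1)$, and $\langle\phi_1,\phi_2\rangle=-c$.

In (2), the third coordinate decouples from the first two. The constraints of agents 1 and 2 both hold with equality when (3) has the positive multipliers
$$\lambda_1=\frac{P_{22}+cP_{12}}{P_{11}P_{22}-c^2P_{12}^2},\qquad\lambda_2=\frac{P_{11}+cP_{12}}{P_{11}P_{22}-c^2P_{12}^2}.$$
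These therefore give the first two coordinates of $\mathbf x_*$.

Let $t=P_{12}/\sqrt{P_{11}P_{22}}\in[0,1)$, so that $h_{12}\le t$. The margin of agent 1 on the sample of agent 2 is
$$M=\lambda_2P_{12}-c\lambda_1P_{11}=\frac{(1-c^2)h_{12}-c(1-t^2)}{1-c^2t^2}\le\frac{t-c}{1-ct}=\frac{\hat\kappa-1}{\hat\kappa+1},$$
where
$$\hat\kappa=\frac{1+t}{1-t}\cdot\frac{1-c}{1+c}=\frac{1+t}{1-t}\cdot\frac{\rho^2}{1-2\rho^2}.$$

It remains to bound $t$. Put $\sigma=\tau/C$ and $Q=P-\mathbf 1\mathbf 1^T\succeq0$, and first suppose $\sigma\ge1$. By Lemma 1(a),
$$P_{11}P_{22}-P_{12}^2=(Q_{11}+Q_{22}-2Q_{12})+(Q_{11}Q_{22}-Q_{12}^2)\ge\frac1{\sigma+1/4},$$
and $P_{12}\le1+1/\sigma$. Therefore
$$\frac{t^2}{1-t^2}\le\Big(\sigma+\frac14\Big)\Big(1+\frac1\sigma\Big)^2\le\sigma+4,\qquad\frac{1+t}{1-t}\le2+\frac{4t^2}{1-t^2}\le4\sigma+18.$$
Since $t^2=h_{12}h_{21}$ is nondecreasing in $\tau$, we have $\frac{1+t}{1-t}\le22$ when $\sigma<1$. In both cases $\hat\kappa\le(\kappa+22\rho^2)/(1-2\rho^2)$, so
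$$M\le\frac{\kappa-1+24\rho^2}{\kappa+1+20\rho^2}.$$
By Theorem 1, $q_2(x^1_k)=(M+o(1))\ln k$. Hence $f(x^1_k)\ge\frac1n\ln(1+k^{-M+o(1)})$, and both claims follow. ∎

### S.4 Proof for Theorem 3

**(a)** Let $\mathbf x$ solve (2) for $n+1$ samples, with multipliers $\lambda_i$. Project each $x^j$ onto the ball with center $w^*$ and radius $\|w^*\|$. The image lies on the segment from $x^j$ to $w^*$, so feasibility is preserved. The projection is 1-Lipschitz and fixes $0$, so $|\mathbf x|$ does not increase. By uniqueness, every $x^j$ already lies in the ball. Then (3) gives
$$\sum_iP_{j,o(i)}\lambda_i\le\langle w^*,x^j\rangle\le2/\rho^2.\tag{7}$$

We combine this local bound with the leave-one-out method [19]. Let $\mathbf x'$ solve (2) without sample $i$, and suppose $q_i(\mathbf x')\le0$. Put $l=o(i)$ and $D=q_i(\mathbf x)-q_i(\mathbf x')\ge1$.

Optimality of $\mathbf x'$ gives $\mathbf x'^TP^{-1}(\mathbf x-\mathbf x')\ge0$. Since $\mathbf x'$ satisfies all the other constraints, the KKT conditions give $\mathbf x^TP^{-1}(\mathbf x-\mathbf x')\le\lambda_iD$. Hence, by Cauchy–Schwarz,
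$$D^2\le P_{ll}|\mathbf x-\mathbf x'|^2\le P_{ll}\lambda_iD,$$
so $\lambda_i\ge1/P_{ll}$.

By (7), the sum of $h_{j,o(i)}$ over all such samples $i$ is at most $2/\rho^2$. By exchangeability, the expectation of that sum is $\frac{n+1}N\sum_lh_{jl}\,\mathrm{err}_l$. This proves (a).

**(b)** Let $K=\lfloor1/(7\rho^2)\rfloor\ge1/(14\rho^2)$ and $\epsilon=\min\{1/(2K),1/(8\nu\bar n)\}$. In $\mathbb R^{K+1}$, give probability $\epsilon$ to each $\varphi_t=(e_t-e_0)/\sqrt2$ for $1\le t\le K$, and the remaining probability to $e_0$. The vector $w^*=e_0+(1+\sqrt2)\sum_te_t$ has margin 1 on each point, and $\|w^*\|^2\le7K\le\rho^{-2}$.

With probability at least $1-Ne^{-\bar n/2}\ge3/4$, every agent holds $e_0$. Let $V_t$ be the set of agents holding $\varphi_t$, and let $H_t(l)$ be the probability that the stopped walk from $l$ visits $V_t$. We claim that on this event
$$x_*^l=e_0+(1+\sqrt2)\sum_tH_t(l)e_t.$$

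This point is feasible. Every feasible point has coordinate $0$ at least 1 everywhere, and coordinate $t$ at least $1+\sqrt2$ on $V_t$. These weaker constraints decouple by coordinate, and the constant 1 is optimal in coordinate $0$. Moreover, $H_t=1$ on $V_t$, while $(I+\tau\mathcal L)H_t=(1+\tau)(I-\theta\Pi)H_t$ vanishes off $V_t$ and is nonnegative on it. These are the optimality conditions in coordinate $t$, which proves the claim.

On this event, agent $l$ errs on $\varphi_t$ whenever $H_t(l)\le\sqrt2-1$. A union bound gives
$$\mathbb EH_t(l)\le\sum_jh_{lj}\Pr[j\in V_t]\le\nu\bar n\epsilon\le\tfrac18 .$$
By Markov's inequality, $H_t(l)>\sqrt2-1$ has probability less than $1/3$. So agent $l$ errs on each $\varphi_t$ with probability at least $1-\frac14-\frac13>\frac13$. Thus $\mathrm{err}_l\ge K\epsilon/3$, which gives the stated bound. ∎
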